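# An equilibrium formula for the optimal error of block-splitting methods in noisy Gaussian compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** A signal with $N$ bounded i.i.d. entries is observed through Gaussian measurements with a fixed positive level of Gaussian noise. The measurements are divided among a fixed number $L\ge2$ of agents, each holding a positive fraction of them. We determine the least asymptotic mean squared error when the agents may compute anything on their own blocks but exchange only $o(N^2)$ bits. For a given size of the largest block, and apart from countably many sampling ratios, this error is given by the least solution of a scalar equilibrium problem. It is approached by an iteration that exchanges $O(N)$ bits and uses exact posterior means on one block. For small blocks the formula gives the error of approximate message passing, and above an explicit critical size it gives a strictly smaller error. As an application, for sufficiently sparse signals with uniform nonzero entries, subquadratic communication gives no better recovery threshold than the largest block gives alone.

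**Keywords:** split feasibility problem; equilibrium problem; compressed sensing; message passing; communication complexity

**Mathematics Subject Classification:** 47J25, 68Q11, 94A12

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for $z\in Q_1$ with $Dz\in Q_2$. For $Q_2=\{y\}$, the CQ method of Byrne [2] reads
$$z_{n+1}=P_{Q_1}\big(z_n-\tau D^T(Dz_n-y)\big).$$
In 2024, Batra et al. [3] combined such a step with equilibrium resolvents, inertia, viscosity and the $K$-mapping [4] of a finite family of operators. They compared their method with three others by recovering a sparse signal from noisy Gaussian measurements.

Methods of this kind pass vectors through a finite family of mappings. Each mapping may solve a difficult subproblem built from part of the data. We ask how accurate the best such method can be when the mappings are completely unrestricted.

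Let $\mu$ be a probability measure on $[-1,1]$ that is not a point mass, and let $\sigma>0$. Consider
$$y=Dx+\sigma\xi, \tag{1.1}$$
where $x\sim\mu^N$, the $M\times N$ matrix $D$ has i.i.d. $\mathcal N(0,1/N)$ entries, $\xi$ is standard Gaussian, and these three are independent. Divide the rows into $L\ge2$ blocks $Z_l=(D_l,y_l)$ of sizes $M_l$, where $M_l/N\to\delta_l>0$. Put
$$\delta=\delta_1+\dots+\delta_L,\qquad \beta=\delta_1=\max_l\delta_l .$$
For $X\sim\mu$ and $B_s=sX+\sqrt s\,\mathcal N(0,1)$, let $I(s)$ be the mutual information of $X$ and $B_s$, and let $\operatorname{mmse}(s)=\mathbb E\operatorname{Var}(X\mid B_s)$. Define
$$\Gamma(s)=s\big(\sigma^2+\operatorname{mmse}(s)\big),\qquad 
\psi_a(u)=\frac a2\Big(\frac{\sigma^2u}{a}-1-\log\frac{\sigma^2u}{a}\Big).$$

Two extreme cases are known.

- Bayesian approximate message passing (AMP) [5, 6] reaches the error $\operatorname{mmse}(s)$ at the smallest root of $\Gamma(s)=\delta$. Celentano, Montanari and Wu [7] and Montanari and Wu [8] proved its optimality among Lipschitz first order methods with a bounded number of steps.
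- With all the data in one place, the optimal error is $\operatorname{mmse}(s)$ at the global minimizer of $I+\psi_\delta$, when that minimizer is unique. This is due to Reeves and Pfister [9] and Barbier et al. [10].

In 2017, Manoel et al. [11] analyzed procedures that treat each batch once and pass on its coordinate marginals. Quadratic memory lower bounds for streaming regression appear in [12–14]. These results do not determine the optimal error when agents holding large blocks interact arbitrarily.

We show that this error is governed by the following equilibrium problem: find $s>0$ such that
$$\Gamma(s)=\delta,\qquad 
\int_0^h\big(\sigma^2+\operatorname{mmse}(s+v)\big)\,dv\ \ge\ \beta\log\Big(1+\frac{\delta h}{\beta s}\Big)\quad\text{for all }h\ge0. \tag{1.2}$$
Its least solution is denoted by $s_*=s_*(\delta,\beta)$. For small $\beta$ it is the AMP root. For $\beta=\delta$ it is the least global minimizer of $I+\psi_\delta$.

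**Remark 1.1.** For the model (1.1), the contributions are as follows.

1) The error $\operatorname{mmse}(s_*)$ can be approached with $O(N)$ bits of communication.

2) For each $\beta$ and all but countably many $\delta$, it cannot be improved with $o(N^2)$ bits. This holds already for two agents, with any number of rounds and unlimited local computation.

3) When the AMP root is simple, there is an explicit critical block size. Above it, linear communication beats AMP. Below it, subquadratic communication does not.

Section 2 contains the tools and Section 3 the main theorem. Section 4 treats sparse signals, and Section 5 gives an example in which cooperation is essential.

## 2. Preliminaries

The function $\operatorname{mmse}$ is positive, strictly decreasing and real analytic on $(0,\infty)$. Moreover, by [15],
$$I'=\tfrac12\operatorname{mmse},\qquad \operatorname{mmse}'(s)=-\mathbb E\operatorname{Var}(X\mid B_s)^2 .$$

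A *Gaussian matrix* has $N$ columns and i.i.d. $\mathcal N(0,1/N)$ entries, and its law is denoted by $\gamma$. If it has $O(N)$ rows, its norm is bounded outside an event of exponentially small probability. The density of $\mathcal N(0,v\,\mathrm{Id})$ is $\phi_v$. The orthogonal projection onto $V$ is $P_V$, and $P_V^\perp=\mathrm{Id}-P_V$.

For vectors, $a\simeq b$ means $|a-b|/\sqrt N\to0$ in probability. A sequence converges *exponentially fast* if each fixed deviation from its limit has probability at most $e^{-cN}$, for some $c>0$ and all large $N$.

**Definition 2.1.** In a *protocol of length $n$*, agent $l$ holds $Z_l$. At each of $n$ steps, an agent determined by the previous bits announces one bit. This bit is a Borel function of the agent's block and the previous bits. Finally, one agent computes $\hat x$ from its block and all the bits. The *risk* is $\mathbb E|\hat x-x|^2/N$.

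Randomization does not lower the least risk. The inputs that produce a given string of bits form a product set, called a *rectangle*.

For a block $Z=(D,y)$, a vector $B$ and $t\ge0$, consider the probability measure proportional to
$$\exp\big(-|y-Dz|^2/2\sigma^2+\langle B,z\rangle-t|z|^2/2\big)\,\mu^N(dz).$$
Let $\mathcal M_t(Z,B)$ be its mean and $j_t(z;Z,B)$ its logarithmic density with respect to $\mu^N$. The function $j_t$ is $2\sqrt N$-Lipschitz in $B$. Set
$$\mathcal I_a(t)=\min_{u>0}\{I(t+u)+\psi_a(u)\}. \tag{2.1}$$
Every minimizer satisfies $u=a/(\sigma^2+\operatorname{mmse}(t+u))$.

The next lemma is the formula of [9, 10] with side information; see also [11]. We need a stability statement as well, so we include a proof, based on ideas from [9, 16].

**Lemma 2.2.** *Let $Z$ have $aN+o(N)$ rows, and let $B=tx+\sqrt t\,g$ with $g$ an independent standard Gaussian vector. Then $j_t(x;Z,B)/N\to\mathcal I_a(t)$ in probability.*

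*Suppose also that $t>0$ and that the minimizer $u$ in (2.1) is unique. Put $E=\operatorname{mmse}(t+u)=2\mathcal I_a'(t)$ and $e=x-\mathcal M_t(Z,B)$. Then, in probability:*

1) *$|e|^2/N\to E$;*

2) *$\langle e,v\rangle/N\to0$ whenever $|v|=O_P(\sqrt N)$ and $v$ is conditionally independent of $x$ given $(Z,B)$;*

3) *$B'\simeq B$ implies $\mathcal M_t(Z,B')\simeq\mathcal M_t(Z,B)$.*

*Proof.* With $\theta=\sqrt t$, the quantity $-j_t(x;Z,B)$ equals
$$\Psi(\theta)=\log\int\exp\Big(\frac{|\xi|^2}2-\frac{|\sigma\xi+D(x-z)|^2}{2\sigma^2}+\theta\langle g,z-x\rangle-\frac{\theta^2}2|z-x|^2\Big)\mu^N(dz).$$
It is $O(\sqrt N)$-Lipschitz in $(\sqrt ND,\xi,g)$ on the convex set $\{\|D\|\le C,\ |\xi|\le C\sqrt N\}$. Gaussian integration by parts in the $i$th column of $D$ gives $\partial_{x_i}\mathbb E[\Psi\mid x]=O(1)$. Gaussian concentration and the bounded differences inequality now show that $(\Psi-\mathbb E\Psi)/N\to0$ exponentially fast.

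Let $F_N(a,t)=\mathbb Ej_t/N$, interpolated linearly in the number $aN$ of rows. These normalized mutual informations are uniformly Lipschitz, and are nondecreasing and concave in $t$. Pass to a subsequential limit $F$. Consider a point with $t>0$ at which $E:=2\partial_tF$ exists.

Let $x'$ be a posterior sample, and put $A=\langle g,x'-x\rangle-\theta|x'-x|^2$. For either sign of $\epsilon$, the average of $e^{\epsilon A}$ over $x'$ is at most
$$\exp\big(\Psi(\theta+\epsilon)-\Psi(\theta)+2\epsilon^2N\big).$$
Hence $A/N\to-\theta E$ exponentially fast. On the other hand,
$$\theta A=\langle B,x'-x\rangle+\tfrac t2(|x|^2-|x'|^2)-\tfrac t2|x'-x|^2 ,$$
and $(B,x')$ has the same law as $(B,x)$. Therefore $\langle x,x'\rangle/N\to q:=\mathbb EX^2-E$ exponentially fast.

By Markov's inequality, the following then holds with probability tending to one. Any two probability measures with densities at most $e^{o(N)}$ relative to the posterior have means with inner product $qN+o(N)$. This gives 3). The convergence of $\langle x,x'\rangle/N$ also gives 1) and $\langle e,e'\rangle/N\to0$, where $e'=x'-\mathcal M_t(Z,B)$. So the posterior covariance has norm $o_P(N)$, which gives 2).

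It remains to identify $F$. For a new row $d$, the pair $(\langle d,e\rangle,\langle d,e'\rangle)$ converges to two independent $\mathcal N(0,E)$ variables. Thus the law of $\langle d,e\rangle$ given $(d,Z,B)$ converges weakly in probability to $\mathcal N(0,E)$. The information added by this row therefore tends to $\frac12\log(1+E/\sigma^2)$, by lower semicontinuity in one direction and the Gaussian capacity bound in the other. By dominated convergence,
$$\partial_aF=\tfrac12\log(1+2\partial_tF/\sigma^2)\quad\text{a.e.},\qquad F(0,\cdot)=I .$$

By the envelope theorem, $\mathcal I$ is also a Lipschitz solution that is nondecreasing and concave in $t$. The difference $w=F-\mathcal I$ satisfies $\partial_aw=k\,\partial_tw$, where $0\le k\le\sigma^{-2}$ and $k$ is nondecreasing in $t$. Integration by parts shows that $\int_0^{T-a/\sigma^2}|w|\,dt$ is nonincreasing in $a$ for every $T$. Hence $w=0$. ∎

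Define $E_0=\mathbb EX^2$ and
$$t_{k+1}=\frac{\delta-\beta}{\sigma^2+E_k},\qquad E_{k+1}=\operatorname{mmse}(t_{k+1}+u_{k+1}), \tag{2.2}$$
where $u_k$ is the least minimizer in (2.1) for $(a,t)=(\beta,t_k)$.

**Lemma 2.3.** *The sequence $t_k+u_k$ increases strictly to the least solution $s_*$ of (1.2). For fixed $\beta$, this solution is nondecreasing and left-continuous in $\delta$. For all but countably many $\delta>\beta$, every $u_k$ is a unique minimizer and the following holds:*

**(H)** *$\Gamma'(s_*)>0$, and for each $a\in(0,\beta]$ the number $as_*/\delta$ is the unique minimizer in (2.1) at $t=(1-a/\delta)s_*$.*

*Proof.* Suppose $\Gamma(s)=\delta$, and put $u^\circ=as/\delta$ and $t^\circ=s-u^\circ$. Moving from $u^\circ$ to $u^\circ+h$ changes twice the objective in (2.1), at $t=t^\circ$, by
$$\Delta_a(h)=\int_0^h\big(\sigma^2+\operatorname{mmse}(s+v)\big)dv-a\log\Big(1+\frac{\delta h}{as}\Big). \tag{2.3}$$
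For $h\ne0$ this is strictly decreasing in $a$.

Take $a=\beta$. Strict concavity of $I$ has two consequences:

- If $t<t'$, every minimizer at $t$ is at most every minimizer at $t'$.
- If $s$ solves (1.2) and $t<t^\circ$, every minimizer at $t$ is at most $u^\circ$.

By the first, $t_k$ is strictly increasing in both $k$ and $\delta$. By the second, $t_k+u_k$ stays below every solution of (1.2). The sequences are bounded, and $\lim u_k$ is a minimizer at $\lim t_k$. So $\lim(t_k+u_k)$ solves (1.2) and is its least solution. Monotonicity in $\delta$ follows. Left-continuity follows because (1.2) is a closed condition.

By the first consequence, only countably many $t$ have several minimizers. By analyticity, each has finitely many. Exclude those $\delta$ for which some $t_k$ is such a point, the values $\Gamma(t+u)$ at these points and their minimizers, and the critical values of $\Gamma$. The excluded set is countable.

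For the remaining $\delta$, uniqueness in (H) holds for $a=\beta$, and then for $a<\beta$ by (2.3). Finally, $\Gamma(t_k+u_k)=t_k(\sigma^2+E_k)+\beta<\delta$. Hence $\Gamma'(s_*)\ge0$, and equality has been excluded. ∎

The next lemma is a form of Bolthausen's conditioning method [17, 6].

**Lemma 2.4.** *Let $(D,\xi)$ be the matrix and noise of a block with $aN+o(N)$ rows. Let $e^0,e^1,\ldots\in[-2,2]^N$ be chosen successively, using the objects already constructed and outside variables independent of $(D,\xi)$. Suppose that $\langle e^k,e^i\rangle/N\to C_{ki}$ in probability, where $C$ is deterministic and positive definite. Then after each $e^k$ one can construct $r^k$ and $w^k$ so that the following hold for any fixed number of steps.*

1) *The rows of $(w^0,w^1,\ldots)$ are i.i.d. centered Gaussian with covariance $a(\sigma^2+C_{ki})$, and are independent of the outside variables. Also $\langle r^k,r^i\rangle/N\to a(\sigma^2+C_{ki})$.*

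2) *$D^Tr^k\simeq w^k+ae^k$ and $r^0\simeq\sigma\xi+De^0$.*

3) *If $\langle w^i,e^{k+1}\rangle/N\to-\varrho\,a(\sigma^2+C_{ki})$ for all $i\le k$, then $\sigma\xi+De^{k+1}\simeq r^{k+1}-\varrho r^k$.*

4) *$D$ differs by a matrix of bounded rank from a Gaussian matrix independent of all the constructed vectors.*

*If this is done for several blocks at once, the families $w$ of any set of blocks are mutually independent. They are also independent of $x$ and the remaining blocks.*

*Proof.* Orthonormalize successively, writing $e^k=\sqrt N\sum_{i\le k}\alpha_{ki}v_i$. Put
$$r^k=\sigma\xi+\sum_{i\le k}\alpha_{ki}g_i=\sqrt N\sum_{i\le k}c_{ki}u_i ,$$
where the $u_i$ are orthonormal. Here $g_k$ is $\sqrt NDv_k$ with its components along $u_0,\ldots,u_{k-1}$ replaced by fresh standard Gaussians. Likewise, let $h_k$ be $\sqrt ND^Tu_k$ with its components along $v_0,\ldots,v_k$ replaced.

The unexplored part of $D$ stays Gaussian at every step. So each $g_k$ and $h_k$ is standard Gaussian and independent of the past and of the other blocks. This also proves 4). Up to vectors of norm $O_P(1)$,
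$$\sqrt NDv_k=g_k+\sum_{i<k}\langle h_i,v_k\rangle u_i,\qquad 
\sqrt ND^Tu_k=h_k+\sum_{i\le k}\langle g_i,u_k\rangle v_i .$$

The law of large numbers gives the limits of $\langle r^k,r^i\rangle/N$, so the $c_{ki}$ converge to constants $\bar c_{ki}$. Set $w^k=\sum_i\bar c_{ki}h_i$, which gives 1) and the last assertion. Summing the displayed identities gives
$$D^Tr^k\simeq w^k+\sum_{i\le k}\frac{\langle g_i,r^k\rangle}{\sqrt N}v_i,\qquad 
\sigma\xi+De^k\simeq r^k+\sum_{i<k}\frac{\langle h_i,e^k\rangle}{\sqrt N}u_i .$$
Since $\langle g_i,r^k\rangle/N-a\alpha_{ki}\to0$, we obtain 2). The hypothesis of 3) is equivalent to $\langle h_i,e^{k+1}\rangle/N\to-\varrho\bar c_{ki}$ for all $i\le k$, which gives 3). ∎

For a positive diagonal matrix $\Lambda$ and a matrix $G$ with $\delta N+o(N)$ rows, put
$$E_\Lambda=\frac{\operatorname{tr}\Lambda}N,\qquad s_\Lambda=\frac\delta{\sigma^2+E_\Lambda},\qquad H(\Lambda,G)=\Lambda^{-1}-s_\Lambda+\frac{G^TG}{\sigma^2}.$$
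This is the main part of the Hessian of the TAP free energy studied in [18].

**Lemma 2.5.** *For each $\kappa_0<1$ there is $c_0>0$ with the following property. Let $G$ be Gaussian, and suppose that $\Lambda\preceq2$ and $\delta\operatorname{tr}\Lambda^2/N\le\kappa_0(\sigma^2+E_\Lambda)^2$. Write $H=H(\Lambda,G)$.*

1) *For large $N$, $H\succeq c_0$ with probability at least $1-e^{-c_0N}$.*

2) *For fixed $\epsilon>0$, and uniformly over $\Lambda\succeq\epsilon$, both $N^{-1}\operatorname{tr}H^{-1}-E_\Lambda$ and $N^{-1}\log|\det(H\Lambda)|-2\psi_\delta(s_\Lambda)$ tend to zero exponentially fast.*

*Proof.* We use Gordon's inequality in the form given in [19]. It bounds the lower tail of $\min_{|z|=1}\{z^T\Lambda^{-1}z+|Gz|^2/\sigma^2\}$ by twice that of
$$\min_{|z|=1}\Big\{z^T\Lambda^{-1}z+\frac{(|h|-\langle g,z\rangle)_+^2}{N\sigma^2}\Big\},$$
where $g$ and $h$ are independent standard Gaussian vectors indexed by the columns and rows of $G$.

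For $0<c<1/4$, put $A=g^T(\Lambda^{-1}-c)^{-1}g/N$. By Cauchy–Schwarz, $z^T\Lambda^{-1}z\ge c+\langle g,z\rangle^2/(NA)$. So the last minimum is at least $c+|h|^2/(N(\sigma^2+A))$. Up to an exponentially fast vanishing error, this is at least $s_\Lambda+c\big(1-\kappa_0/(1-2c)\big)$. Taking $c$ small proves 1).

For 2), pass to a subsequence along which the empirical law of $\Lambda$ converges, and use limiting values throughout. Let $e(u)=\lim N^{-1}\operatorname{tr}(\Lambda^{-1}+u)^{-1}$. The Marchenko–Pastur equation [20] says that $f(w)=\lim N^{-1}\operatorname{tr}(H+w)^{-1}$ satisfies, for large $w$,
$$f(w)=e\big(w-s_\Lambda+\delta/(\sigma^2+f(w))\big).$$

Put $w(u)=u+s_\Lambda-\delta/(\sigma^2+e(u))$. By Cauchy–Schwarz, $1/(\sigma^2+e(u))$ is concave, so $w(u)\ge(1-\kappa_0)u$. For large $u$ the equation has a unique nonnegative solution, and hence $f(w(u))=e(u)$. By 1) and analytic continuation this holds for all $u\ge0$. The case $u=0$ gives the trace.

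Integrating $e(u)w'(u)$ from infinity gives
$$\lim\frac1N\log\frac{\det(H+w(u))}{\det(\Lambda^{-1}+u)}=\delta\Big[\log\Big(1+\frac{e(u)}{\sigma^2}\Big)-\frac{e(u)}{\sigma^2+e(u)}\Big].$$
The case $u=0$ gives the determinant. Exponential concentration follows from 1), eigenvalue interlacing and the bounded differences inequality applied to the rows. ∎

For subspaces $U$ and $V$, write $G[U,V]=G-P_U^\perp GP_V^\perp$. This matrix records the products $Gv$ for $v\in V$ and $G^Tu$ for $u\in U$. The last lemma adapts the density-restoring partition of Göös, Pitassi and Watson [21] to Gaussian matrices.

**Lemma 2.6.** *Let $R$ be a Borel set of matrices and let $\zeta\ge1$. Apart from an exceptional set of measure at most $e^{-\zeta^2}$, the set $R$ is a countable disjoint union of pieces $S$ with the following property. Each piece has subspaces $U,V$ with $\dim U+\dim V\le\zeta+1$ such that*
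$$\gamma\big(S\mid G[U',V']\big)\le2e^{\zeta k}\,\gamma\big(S\mid G[U,V]\big)\quad\text{a.s.} \tag{2.4}$$
*whenever $U'\supset U$ and $V'\supset V$ add at most $k$ dimensions in total.*

*Proof.* Take a maximal disjoint family of such pieces of positive measure. It is countable. Suppose the remainder $R'$ has measure greater than $e^{-\zeta^2}$, and put
$$A=\sup_{U,V}\ e^{-\zeta(\dim U+\dim V)}\operatorname{ess\,sup}\gamma\big(R'\mid G[U,V]\big)\ \ge\ \gamma(R').$$
Choose $U,V$ for which
$$C=\big\{\gamma(R'\mid G[U,V])\ge\tfrac12Ae^{\zeta(\dim U+\dim V)}\big\}$$
has positive measure. Since probabilities are at most one, $\dim U+\dim V\le\zeta+1$. By the definition of $A$, the set $S=R'\cap C$ satisfies (2.4). It has positive measure, which contradicts maximality. ∎

## 3. Main result

The optimal method is AMP on all blocks but the first. Its nonseparable denoiser, in the sense of [22], is the posterior mean for the first block.

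**Algorithm 3.1.** Take $t_k$ and $E_k$ from (2.2). Set $k=0$, $m^0=0$, and $r_l^0=y_l$ for $l\ge2$.

**Step 1:** Each agent $l\ge2$ announces $D_l^Tr_l^k$.

**Step 2:** Agent 1 computes
$$b^{k+1}=\frac{\sum_{l\ge2}D_l^Tr_l^k+(\delta-\beta)m^k}{\sigma^2+E_k}$$
and announces $m^{k+1}=\mathcal M_{t_{k+1}}(Z_1,b^{k+1})$.

**Step 3:** Each agent $l\ge2$ sets
$$r_l^{k+1}=y_l-D_lm^{k+1}+\frac{E_{k+1}}{\sigma^2+E_k}\,r_l^k .$$
Replace $k$ by $k+1$ and return to Step 1.

**Theorem 3.2.** *In the model (1.1), with $\mu$, $\sigma>0$, $L\ge2$ and $\delta_1,\ldots,\delta_L>0$ fixed, let*
$$E_*=\operatorname{mmse}\big(s_*(\delta,\beta)\big),\qquad E_*^+=\lim_{\delta'\downarrow\delta}\operatorname{mmse}\big(s_*(\delta',\beta)\big).$$
*For every $\varepsilon>0$ there are $C,c>0$ such that, for all large $N$:*

1) *some protocol of length at most $CN$ has risk at most $E_*+\varepsilon$;*

2) *every protocol of length at most $cN^2$ has risk at least $E_*^+-\varepsilon$.*

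*If (H) holds, then 2) holds with $E_*$ in place of $E_*^+$. For fixed $\mu,\sigma,\beta$, we have $E_*^+=E_*$ for all but countably many $\delta$.*

*Proof.* The last sentence follows from monotonicity. We divide the rest of the proof into eight claims.

**Claim 1:** Part 1) holds.

By Lemma 2.3, after discarding a small fraction of the rows of block 2 we may assume that all the minimizers $u_k$ are unique. Apply Lemma 2.4 to the union of blocks $2,\ldots,L$, with $a=\delta-\beta$, $e^0=x$ and
$$B^{k+1}=t_{k+1}x+\frac{w^k}{\sigma^2+E_k},\qquad e^{k+1}=x-\mathcal M_{t_{k+1}}(Z_1,B^{k+1}).$$

We show by induction that $C_{ki}=E_k$ for $i\le k$. This matrix is positive definite because the $E_k$ are positive and strictly decreasing.

Assume the formula up to $k$. Then the noises in $B^1,\ldots,B^{k+1}$ have covariances $\min(t_i,t_j)$ and are independent of $(x,Z_1)$. So the earlier $B^i$ are conditionally independent of $x$ given $(Z_1,B^{k+1})$. Lemma 2.2 now gives
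$$\langle e^{k+1},e^i\rangle/N\to E_{k+1}\quad(i\le k+1),\qquad \langle w^i,e^{k+1}\rangle/N\to-aE_{k+1}\quad(i\le k).$$
This completes the induction. It also shows that Lemma 2.4(3) applies with $\varrho=E_{k+1}/(\sigma^2+E_k)$.

By Lemmas 2.4(2), 2.4(3) and 2.2(3), the iterates of Algorithm 3.1 satisfy $b^k\simeq B^k$ and $m^k\simeq x-e^k$. So their risk tends to $E_k$. Fix $k$ with $E_k<E_*+\varepsilon/2$.

The same argument applies if the announced vectors are rounded to any mesh tending to zero. By a diagonal argument, some fixed mesh then gives risk at most $E_*+\varepsilon$ for large $N$. The vectors have norm $O(\sqrt N)$ with probability tending to one, and otherwise we replace them by zero. Each of them therefore costs $O(N)$ bits.

**Setting for part 2).** We may add an arbitrarily small block that the protocol ignores. By Lemma 2.3, it is therefore enough to assume (H) and to show that protocols of length $n_N=o(N^2)$ have asymptotic risk at least $E_*$. The constant $c$ is then obtained by contradiction along a subsequence.

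Write
$$s=s_*,\qquad E=E_*,\qquad s_l=\frac{\delta_l}{\sigma^2+E},\qquad v=\frac{\sigma^4}{\sigma^2+E},\qquad \psi=\psi_\delta(s).$$
Let $\eta(b)=\mathbb E[X\mid B_s=b]$ and $\lambda(b)=\eta'(b)=\operatorname{Var}(X\mid B_s=b)$. Both have bounded derivatives and act on vectors coordinatewise. For $b\in\mathbb R^N$, let $p(b)$ be the marginal density and $\nu_b$ the product posterior for $N$ uses of this scalar channel. The inequality $\Gamma'(s)>0$ says that
$$\kappa:=\frac{\delta\,\mathbb E\lambda(B_s)^2}{(\sigma^2+E)^2}<1 .$$
Fix $\kappa_0\in(\kappa,1)$ and take $c_0$ from Lemma 2.5.

We shall give the agents a vector $b$ that already yields the error $E$, and show that they learn almost nothing more.

**Claim 2:** On an enlarged probability space there are vectors $B_l=s_lx+\sqrt{s_l}\,g_l$, a vector $b$, and numbers $\tau=\tau_N\to0$ with the following properties. Put
$$m=\eta(b),\qquad e=x-m,\qquad \rho=y-Dm,\qquad \Theta=b-sm-D^T\rho/\sigma^2 .$$

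(a) The $g_l$ are independent standard Gaussian vectors, independent of $x$. For each $l$, the family $(g_k)_{k\ne l}$ is independent of $(x,Z_l)$.

(b) We have $b\simeq\sum_lB_l$ and $s_lm+D_l^T\rho_l/\sigma^2\simeq B_l$, and $|\rho|^2/M\to v$ in probability.

(c) With probability tending to one, the conditional density of $b$ given the data and the previously constructed variables, evaluated at $b$, is at most $e^{2N\psi+o(N)}\phi_{\tau^2}(\Theta)$.

Start from an independent observation $B^0=sx+\sqrt s\,g$. Apply Lemma 2.4 to every block, with
$$e^k=x-\eta(B^k),\qquad B_l^{k+1}=s_lx+\frac{w_l^k}{\sigma^2+E},\qquad B^{k+1}=\sum_lB_l^{k+1}.$$
The coordinates are i.i.d., so the Gram matrices converge, and $C_{kk}=E$. Their limits are positive definite, because $\eta$ is strictly increasing and each $B^{k+1}$ contains a new nondegenerate Gaussian component. By Gaussian integration by parts, Lemma 2.4(3) applies with $\varrho=E/(\sigma^2+E)$.

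Let $d_k=\lim|e^{k+1}-e^k|^2/N$. The coordinates of $B^{k+2}-B^{k+1}$ have variance $\delta d_k/(\sigma^2+E)^2$. For standard Gaussians $g,g'$ with correlation $r$, the Hermite expansion gives
$$\mathbb E\big(f(g)-f(g')\big)^2\le2(1-r)\,\mathbb Ef'(g)^2 .$$
Applying this conditionally on $X$ yields $d_{k+1}\le\kappa d_k$.

Fix a small $\tau>0$ and choose $k$ with $d_k\le\tau^4$. Put $B_l=B_l^{k+1}$ and $b^\circ=B^{k+1}$. Then (a) holds. Let $m^\circ,\rho^\circ,\Theta^\circ$ be the quantities associated with $b^\circ$. By Lemma 2.4, up to errors of norm $O(\tau^2\sqrt N)$,
$$\rho_l^\circ=\frac{\sigma^2}{\sigma^2+E}\,r_l^k,\qquad s_lm^\circ+\frac{D_l^T\rho_l^\circ}{\sigma^2}=B_l,\qquad\Theta^\circ=0 . \tag{3.1}$$

Let $G^\circ$ be the Gaussian matrix from Lemma 2.4(4). Put
$$\Lambda=\operatorname{diag}\big(\lambda(b_i^\circ)+\tau\big),\qquad H=H(\Lambda,G^\circ),\qquad K=H\Lambda .$$
By Lemma 2.5, with probability tending to one, $\log|\det K|=2N\psi+O(\tau N)$. Also, the matrix $K^{-1}=\mathrm{Id}-(G^{\circ T}G^\circ/\sigma^2-s_\Lambda)H^{-1}$ is bounded independently of $\tau$.

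Define $b=b^\circ+\tau K^{-1}h$, with $h$ a fresh standard Gaussian vector. Its conditional density at $b$ is $|\det K|\,\phi_{\tau^2}(\tau h)$.

The derivative of $\Theta$ at $b^\circ$ differs from $K$ by a matrix of norm $O(\tau)$ plus a bounded matrix of bounded rank. By Markov's inequality, $\sum_i(b_i-b_i^\circ)^4\le\tau^3N$ with probability $1-O(\tau)-o(1)$. Taylor's formula and (3.1) then give
$$|\Theta-\tau h|=O(\tau^{3/2}\sqrt N)$$
with probability $1-O(\tau)-o(1)$. Letting $\tau\to0$ sufficiently slowly proves (b) and (c).

**A reference model.** Put
$$\omega=\big(b,\ \rho,\ Dm,\ (D_l^T\rho_l)_l\big).$$
Let $G_l$ be $D_l$ with its part $D_l[\mathbb R\rho_l,\mathbb Rm]$ replaced by that of a fresh Gaussian matrix. Then $Z_l$ is a function of $(\omega,G_l)$. Let $G$ be the matrix with blocks $G_l$.

Define a law $\mathbb Q_0$ by giving $(b,\rho,D)$ the distribution
$$p(b)\,\phi_v(\rho)\,\frac{\phi_{\tau^2}(\Theta)}{\phi_{s(\rho)}(b-sm)}\;db\,d\rho\,\gamma(dD),\qquad s(\rho)=\tau^2+\frac{|\rho|^2}{N\sigma^4},$$
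and then drawing $x$ from $\nu_b$. Integrating first in $D$ shows that this is a probability measure. Its density depends on $D$ only through $D^T\rho$. So under $\mathbb Q_0$, given $\omega$, the $G_l$ are independent Gaussian matrices and are independent of $x$. Put
$$W_l=\Big(1+\frac{|e|^2}{N\sigma^2}\Big)^{M_l/2}\exp\Big(-\frac{|G_le|^2}{2\sigma^2}\Big),\qquad d\mathbb Q=\prod_lW_l\;d\mathbb Q_0 .$$
Each $W_l$ has Gaussian mean one, so $\mathbb Q$ is a probability measure. Let $\mathbb P$ denote the true law.

**Claim 3:** There is an event $\Omega$ with $\mathbb P(\Omega)\to1$ such that $\mathbb P(\Omega\cap\mathcal A)\le e^{o(N)}\mathbb Q(\mathcal A)$ for every event $\mathcal A$ determined by $(x,\omega,G)$.

For fixed $(b,D)$, the substitution $y\mapsto\rho$ preserves Lebesgue measure. Use $y-Dx=\rho-De$ and $p(b)\nu_b(dx)=\phi_s(b-sx)\mu^N(dx)$. Expanding the squares gives
$$\mu^N(dx)\,\phi_{\sigma^2}(y-Dx)=\frac{p(b)\,\nu_b(dx)}{\phi_s(b-sm)}\,\phi_{\sigma^2}(\rho)\exp\Big(\frac s2|e|^2-\frac{|De|^2}{2\sigma^2}-\langle\Theta,e\rangle\Big).$$

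By Claim 2, $\Theta\simeq0$, and in probability $s(\rho)\to s$, $|e|^2/N\to E$ and $\langle e,m\rangle/N\to0$. Also $|m|^2/N$ has a positive limit. Hence $G_le\simeq P^\perp_{\mathbb R\rho_l}D_le$, and $|De|^2\ge|Ge|^2-o_P(N)$.

Multiply the displayed identity by the bound in Claim 2(c), and divide by the density of $\mathbb Q$. On an event $\Omega$ of probability tending to one, the result is at most
$$e^{2N\psi+o(N)}\cdot\frac{\phi_{\sigma^2}(\rho)}{\phi_v(\rho)}\cdot\frac{e^{sEN/2}}{(1+E/\sigma^2)^{M/2}} .$$
Each of the last two factors equals $e^{-N\psi+o(N)}$. Integrating out the auxiliary variables proves the claim.

**The typical event.** Fix a small $q>0$. By (H), we have $\mathcal I_{\delta_l}(s-s_l)=I(s)+\psi_{\delta_l}(s_l)$ and $\mathcal I'_{\delta_l}(s-s_l)=E/2$. Choose $\theta>0$ such that, for all $l$,
$$\mathcal I_{\delta_l}(s-s_l+\theta)\ge I(s)+\psi_{\delta_l}(s_l)+\tfrac\theta2\big(E-\tfrac q2\big). \tag{3.2}$$
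Put $\chi=\theta q/40$.

Adjoin a fresh observation $B'=\theta x+\sqrt\theta g'$ to both $\mathbb P$ and $\mathbb Q$. Claim 3 remains valid for events involving $B'$. Set $b_{-l}=b-s_lm-D_l^T\rho_l/\sigma^2$, which is a function of $\omega$.

Let $\mathcal T$ be the event on which
$$|e|^2=EN+o(N),\qquad \log\frac{d\nu_b}{d\mu^N}(x)=NI(s)+o(N), \tag{3.3}$$
$$\sum_i\lambda(b_i)=EN+o(N),\qquad \sum_i\lambda(b_i)^2=N\,\mathbb E\lambda(B_s)^2+o(N), \tag{3.4}$$
$$j_{s-s_l+\theta}(x;Z_l,b_{-l}+B')\ge N\mathcal I_{\delta_l}(s-s_l+\theta)-o(N)\quad\text{for all }l. \tag{3.5}$$
By Claim 2 and Lemma 2.2, the deterministic error terms can be chosen so that $\mathbb P(\mathcal T)\to1$.

From now until the end of Claim 8, we condition $\mathbb Q$ and $\mathbb Q_0$ on a value of $\omega$ satisfying (3.4). All estimates are uniform in this value and in $n\le n_N$. An event is *negligible* if its $\mathbb Q$-probability is exponentially small in $N$.

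The protocol now has inputs $G_l$. Let $\Pi_n$ be its first $n$ bits, let $\prod_lR_l(\Pi_n)$ be the corresponding rectangle, and put
$$J_n=\log\frac{\mathbb Q(\Pi_n\mid x)}{\mathbb Q(\Pi_n)} .$$

**Claim 4:** For every $l$, and uniformly over estimators $\hat x=\hat x(\Pi_n,G_l)$, the event
$$\mathcal T\cap\{J_n\le2\chi N\}\cap\{|x-\hat x|^2\le(E-q)N\}$$
is negligible.

Let $f_l=\mathbb E_\gamma[W_l\mid R_l(\Pi_n)]$, with $x$ held fixed. Running the protocol with $G_l$ replaced by an independent Gaussian matrix shows that $\mathbb E_{\mathbb Q}f_l^{-1}\le1$.

Consider the following law of $(x,\Pi_n,G_l,B')$:
$$\mathbb S=\mu^N(dx)\;\mathbb Q(\Pi_n)\;\gamma\big(dG_l\mid R_l(\Pi_n)\big)\;\phi_\theta(B'-\theta\hat x)\,dB' .$$
Under $\mathbb S$, the signal is independent of the other variables, so $e^{j}$ in (3.5) has mean one. Hence the $l$th inequality in (3.5) has $\mathbb S$-probability at most $\exp\big(-N\mathcal I_{\delta_l}(s-s_l+\theta)+o(N)\big)$.

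On these variables,
$$\log\frac{d\mathbb Q}{d\mathbb S}=\log\frac{d\nu_b}{d\mu^N}+J_n+\log W_l-\log f_l+\frac\theta2|x-\hat x|^2+\sqrt\theta\langle g',x-\hat x\rangle .$$
Under $\mathbb Q$, given $x$, the entries of $G_le$ are independent centered Gaussians with variance $\sigma^2|e|^2/(N\sigma^2+|e|^2)$. So on the event in the claim, outside a negligible set,
$$\log W_l\le N\psi_{\delta_l}(s_l)+\chi N,\qquad-\log f_l\le\chi N,\qquad\sqrt\theta\langle g',x-\hat x\rangle\le\chi N .$$
By (3.2) and (3.3), the remaining part has $\mathbb Q$-probability at most $\exp\big(N(5\chi-\theta q/4)+o(N)\big)$. This proves the claim.

**Refining the transcript.** Apply Lemma 2.6 to every side of every rectangle, with $\zeta^2=n_N+N^{3/2}$. Thus $\zeta=o(N)$. There are at most $2^{n_N}$ rectangles, and $\prod_lW_l\le e^{O(N)}$. So the event that some $G_l$ lies in an exceptional set is negligible, and we discard it.

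Let $U_l,V_l$ be the subspaces of the piece containing $G_l$. Let $\Pi^*$ consist of $\Pi_n$, these pieces, and the matrices $\bar G_l=G_l[U_l,V_l]$. The density of $(x,\Pi^*)$ under $\mathbb Q$ relative to $\mathbb Q_0$ is
$$W^*=\prod_l\mathbb E_{\mathbb Q_0}[W_l\mid x,\Pi^*].$$
The *Gaussian completion* is the law of $G$ in which the $\bar G_l$ are fixed and the remaining parts are independent and Gaussian.

For a small $\epsilon>0$, to be chosen independently of $q$, define
$$\Sigma=\sum_l\Big[(s_l+\epsilon)P_{V_l}-\bar G_l^T\Big(\frac{P_{U_l}}{\sigma^2}+\frac{P_{U_l}^\perp}{\sigma^2+E+\epsilon}\Big)\bar G_l\Big].$$
This matrix is a function of $\Pi^*$ and has rank $o(N)$.

**Claim 5:** Let $q$ be small relative to $\epsilon$. If $|e|^2=EN+o(N)$ and $|P_{V_l}e|^2\le2qN$ for all $l$, then
$$\log W^*\le\tfrac12e^T\Sigma e+o(N),\qquad e^T\Sigma e\le q_0N,\qquad q_0:=2(s+L\epsilon)q .$$

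The function $W_l$ depends on the single product $G_le$. By (2.4), its conditional mean is at most $2e^\zeta$ times its mean in the Gaussian completion. With $A_l=|P_{V_l}^\perp e|^2/N$, the latter mean equals
$$\frac{\big(1+|e|^2/N\sigma^2\big)^{M_l/2}}{\big(1+A_l/\sigma^2\big)^{(M_l-\dim U_l)/2}}\exp\Big(-\frac{|P_{U_l}\bar G_le|^2}{2\sigma^2}-\frac{|P_{U_l}^\perp\bar G_le|^2}{2(\sigma^2+A_l)}\Big).$$
The logarithm of the prefactor is at most
$$\frac{M_l\,|P_{V_l}e|^2}{2N(\sigma^2+A_l)}+o(N),$$
and $E-2q-o(1)\le A_l\le E+o(1)$. This gives the first inequality. Dropping the negative semidefinite part of $\Sigma$ gives the second.

**Stable transcripts.** Let $\mathcal L$ be the family of diagonal matrices obtained from $\operatorname{diag}(\lambda(b_i)+\epsilon)$ by setting at most $\alpha N$ entries equal to $1$. Fix $C_0$ so that $\max_l\|G_l\|\le C_0/2$ outside an event of exponentially small $\mathbb Q_0$-probability. Call $\Pi^*$ *stable* if $\|\bar G_l\|\le C_0$ for all $l$ and
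$$\Sigma\preceq\Lambda^{-1}-c_0/2\qquad\text{for all }\Lambda\in\mathcal L. \tag{3.6}$$

**Claim 6:** For sufficiently small $\epsilon,\alpha>0$, there is $c_1>0$, independent of $q$, such that $\mathbb Q_0(\Pi^*\text{ is not stable})\le e^{-c_1N}$.

Take $\epsilon$ and $\alpha$ so small that Lemma 2.5 applies to every $\Lambda\in\mathcal L$ and $|\mathcal L|\le e^{c_0N/2}$. Then the event
$$\mathcal O=\{H(\Lambda,G)\not\succeq c_0\text{ for some }\Lambda\in\mathcal L\}$$
has $\mathbb Q_0$-probability at most $e^{-c_0N/2}$. Note also that $\|\bar G_l\|\le2\|G_l\|$. It therefore suffices to prove that $\mathbb Q_0(\mathcal O\mid\Pi^*)\ge1/2$ when the norm bounds hold and (3.6) fails.

Fix $\Lambda\in\mathcal L$ and a unit vector $z_0$ with $z_0^T(\Lambda^{-1}-\Sigma)z_0<c_0/2$. We first work in the Gaussian completion. Here $o(1)$ denotes a quantity that tends to zero exponentially fast.

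Let $U=\bigoplus_lU_l$ and $r=P_U^\perp Gz_0$. Then
$$|r|^2=|P_U^\perp\bar Gz_0|^2+\sum_l\delta_l|P_{V_l}^\perp z_0|^2+o(1). \tag{3.7}$$
Put $V_l'=V_l+\mathbb Rz_0$. Form $G'$ by replacing each $G_l[U_l,V_l']$ with fresh Gaussian entries. Then $G'$ is a Gaussian matrix independent of $r$. Outside an event of exponentially small probability, the vector
$$z_1=-H(\Lambda,G')^{-1}G'^Tr/\sigma^2$$
minimizes $z^T(\Lambda^{-1}-s_\Lambda)z+|r+G'z|^2/\sigma^2$.

If $r=0$, then $z_1=0$. Otherwise put $g=G'^Tr/|r|$ and $H_-=H(\Lambda,P^\perp_{\mathbb Rr}G')$. The vector $g\sim\mathcal N(0,\mathrm{Id}/N)$ is independent of $r$ and of $P^\perp_{\mathbb Rr}G'$, and
$$z_1=-\frac{|r|\,H_-^{-1}g}{\sigma^2+g^TH_-^{-1}g}.$$
By Lemma 2.5, the minimum value is
$$\frac{|r|^2}{\sigma^2+g^TH_-^{-1}g}=\frac{|r|^2}{\sigma^2+E_\Lambda}+o(1).$$

Each of $P_{V_l'}z_1$, $\bar Gz_1$, $P_UG'z_1$ and $\langle\Lambda^{-1}z_0,z_1\rangle$ is $o(1)$. Indeed, each is a bounded multiple of the image of $g$ under a bounded map of rank $o(N)$ that is independent of $g$. In particular, $Gz_1=G'z_1+o(1)$. Thus $z=z_0+z_1$ satisfies $|z|^2\ge1-o(1)$ and
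$$z^TH(\Lambda,G)z=z_0^T(\Lambda^{-1}-s_\Lambda)z_0+\frac{|P_U\bar Gz_0|^2}{\sigma^2}+\frac{|r|^2}{\sigma^2+E_\Lambda}+o(1).$$
By (3.7), the right side equals $z_0^T(\Lambda^{-1}-\Sigma)z_0+O(\epsilon+\alpha)+o(1)$. For small $\epsilon$ and $\alpha$, it is less than $3c_0/4+o(1)$.

This construction can be carried out with boundedly many products. Outside an event of exponentially small probability, the spectrum of $H(\Lambda,G')$ lies in a fixed compact subset of $(0,\infty)$. So we may replace its inverse by a fixed polynomial. We may also round each vector to a sufficiently close rational vector before multiplying.

We obtain a randomized test that uses at most $k=O(1)$ adaptively chosen products with each $G_l$ and its transpose. The test ends by checking whether $z^TH(\Lambda,G)z<c_0|z|^2$. Its success implies $\mathcal O$. In the Gaussian completion it fails with exponentially small probability.

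There are only countably many sequences of rational queries. Apply (2.4), block by block, to the event that the test asks a given sequence and fails. Summing over the sequences shows that the failure probability under $\mathbb Q_0(\cdot\mid\Pi^*)$ is larger by a factor of at most $(2e^{\zeta k})^L=e^{o(N)}$. This proves the claim.

**Claim 7:** If $q$ is sufficiently small, then $\mathcal T\cap\{\chi N\le J_n\le2\chi N\}$ is negligible.

The ball of radius $2\sqrt N$ in $V_l$ has a $\sqrt{qN/2}$-net with $e^{o(N)}$ points, each a function of $(\Pi_n,G_l)$. Apply Claim 4 to $m$ plus each of these points. Outside a negligible set, we obtain $|P_{V_l}e|^2\le2qN$ for all $l$.

Next,
$$\mathbb E_{\mathbb Q}\big[e^{J_n}/W^*\big]=\mathbb E_{\mathbb Q_0}e^{J_n}=1,$$
because $x$ and $\Pi_n$ are independent under $\mathbb Q_0$. So $\log W^*\ge\chi N/2$ outside a negligible set. By Claim 5, the probability still to be estimated is at most
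$$e^{o(N)}\,\mathbb E_{\mathbb Q_0}\int\exp\big(\tfrac12e^T\Sigma e\big)\,\mathbf 1\{\chi N/2\le e^T\Sigma e\le q_0N\}\,\nu_b(dx). \tag{3.8}$$
If $q_0<c_1$, unstable transcripts contribute an exponentially small amount, by Claim 6.

Fix a stable transcript. Let $\mathcal R(z)=\sum_i\mathcal R_i(z_i)$ be the Cramér transform of $e$ under $\nu_b$. Hoeffding's lemma gives $\mathcal R_i(u)\ge u^2/2$. The logarithmic Laplace transforms of the coordinates have uniformly bounded third derivatives. So there is $a=a(\epsilon)>0$ such that
$$\mathcal R_i(u)\ge\frac{u^2}{2(\lambda(b_i)+\epsilon)}\qquad\text{for }|u|\le a .$$
Take $q$ so small that $2q_0\le\alpha a^2$.

The matrix $\Sigma$ has bounded norm and rank $o(N)$. Hence the ball of radius $2\sqrt N$ can be covered by $e^{o(N)}$ compact convex sets, on each of which $z^T\Sigma z$ varies by $o(N)$. Consider one such set that meets the domain of integration in (3.8). By Chernoff's inequality, its probability is at most $e^{-\mathcal R(z)}$ for some point $z$ of the set.

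If $\mathcal R(z)\ge q_0N$, the set contributes at most $e^{-q_0N/2+o(N)}$. Otherwise, at most $\alpha N$ coordinates of $z$ exceed $a$ in absolute value. Then, for some $\Lambda\in\mathcal L$, (3.6) gives
$$\mathcal R(z)\ge\tfrac12z^T\Lambda^{-1}z\ge\tfrac12z^T\Sigma z+\tfrac{c_0}4|z|^2 .$$
Since $(s+L\epsilon)|z|^2\ge z^T\Sigma z\ge\chi N/2-o(N)$, the contribution is again exponentially small. This proves the claim.

**Claim 8:** Part 2) holds.

We have $J_0=0$ and
$$J_{n+1}-J_n\le-\log\mathbb Q(\Pi_{n+1}\mid\Pi_n).$$
Since a bit has two values, $\mathbb Q(J_{n+1}-J_n>\chi N)\le2e^{-\chi N}$. There are at most $N^2$ steps. By Claim 7, on $\mathcal T$ and outside a negligible set, the sequence $J_n$ neither enters $[\chi N,2\chi N]$ nor jumps over it. Thus $J_{n_N}<\chi N$.

Apply Claim 4 to the output of the protocol, integrate over $\omega$, and use Claim 3. This gives
$$\mathbb P\big(|x-\hat x|^2\le(E-q)N\big)\le\mathbb P(\Omega^c)+\mathbb P(\mathcal T^c)+e^{o(N)-cN}\longrightarrow0 .$$
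Since $q$ can be taken arbitrarily small, the theorem follows. ∎

**Corollary 3.3.** *Let $s_0$ be the smallest root of $\Gamma(s)=\delta$, and suppose that $\Gamma'(s_0)>0$. Let $\beta_c\in(0,\infty]$ be the supremum of those $\beta$ for which $s_0$ solves (1.2).*

1) *If $\beta<\beta_c$, improving on the AMP error $\operatorname{mmse}(s_0)$ by a fixed amount requires $\Omega(N^2)$ bits.*

2) *If $\beta>\beta_c$, some fixed improvement is possible with $O(N)$ bits.*

*Proof.* Let $\Gamma(s)=\delta$ and $E=\operatorname{mmse}(s)$. Then
$$\beta\log\Big(1+\frac{\delta h}{\beta s}\Big)\le\sigma^2h+\beta\log\Big(1+E\min\Big\{\frac h\beta,\frac1{\sigma^2}\Big\}\Big). \tag{3.9}$$
So the inequality in (1.2) holds on $[0,h_0]$ whenever $(1/\operatorname{mmse})'\le1/\beta$ on $[s,s+h_0]$. For small $\beta$, (3.9) also gives it for $h\ge h_0$. Hence $\beta_c>0$.

If $\beta<\beta_c$, choose $\beta'$ between $\beta$ and $\min(\beta_c,\delta)$. Then $s_0=s_*(\delta,\beta')$, and the proof of Lemma 2.3 gives $\Delta_{\beta'}\ge0$ on its whole domain. The strict monotonicity of (2.3) in $a$ yields (H), so 1) follows from Theorem 3.2. If $\beta>\beta_c$, then $s_*>s_0$, and 2) follows. ∎

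**Remark 3.4.**

1) The numbers $u_l=\delta_ls_*/\delta$ form the least Nash equilibrium of the game with common cost
$$I(u_1+\dots+u_L)+\sum_l\psi_{\delta_l}(u_l).$$
This follows from (2.3) and Lemma 2.3. Centralized estimation corresponds to the joint minimum of the same cost.

2) Consider any iteration whose mappings each depend on at most one block, and whose vectors are stored with $O(\log N)$ bits per entry. Products with $D$ and $D^T$ are also allowed, since they split over the blocks. With boundedly many mappings per step, $o(N/\log N)$ steps cost $o(N^2)$ bits. So Theorem 3.2 covers such implementations of the scheme in [3], with prescribed step sizes and any choice of resolvents, inertia and viscosity.

3) Algorithm 3.1 is efficient in communication. We do not claim that its posterior means can be computed in polynomial time.

## 4. Application to compressed sensing of sparse signals

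The experiment in [3] uses nonzero entries that are uniform on $[-1,1]$. Let $\mu_p$ be the law of a variable that is uniform on $[-1,1]$ with probability $p$ and zero otherwise. The zero estimator has risk $p/3$. With centralized data and $\delta>p$, the optimal error tends to zero with $\sigma$ [23, 10]. Splitting the data changes this threshold.

**Theorem 4.1.** *Fix $L\ge2$ and $\varepsilon>0$. For all sufficiently small $p$, the following hold for $\mu=\mu_p$ and any $L$ blocks.*

1) *If $\beta<p$, then for every $\sigma>0$, all protocols of length $o(N^2)$ have asymptotic risk at least $(1-\varepsilon)p/3$.*

2) *If $\beta>p$, then $E_*\to0$ as $\sigma\to0$.*

*Proof.* The posterior variance at $b$ is at most $pe^{|b|}/(1-p)$. So, uniformly on bounded intervals as $p\to0$,
$$\operatorname{mmse}'=O(p^2),\qquad \operatorname{mmse}=p/3+O(p^2),\qquad (1/\operatorname{mmse})'=O(1).$$

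Let $\beta<p$ and $\delta\le\delta'\le Lp$. The smallest root $s$ of $\Gamma(s)=\delta'$ is at most $4L$. We show that it solves (1.2) for $(\delta',\beta)$. Choose $h_0$ such that
$$\frac{h_0}4\ge\log\frac{\pi e}6+\log\frac{3+4L+h_0}3 .$$
For small $p$, the criterion after (3.9) covers $h\le h_0$.

Let $I_U$ be the scalar mutual information for the uniform law. The entropy power inequality and the capacity bound give
$$\log(1+S/3)-\log(\pi e/6)\le2I_U(S)\le\log(1+S/3).$$
Revealing whether $X=0$ shows that $\operatorname{mmse}\ge2pI_U'$. Hence, for $h\ge h_0$,
$$\int_0^h\operatorname{mmse}(s+v)\,dv\ge p\Big[\frac{h_0}4+\log\frac{3+s+h}{3+s+h_0}-\log\frac{\pi e}6\Big]\ge p\log\Big(1+\frac h3\Big).$$
Since $\beta<p$ and $\operatorname{mmse}(s)\le p/3$, (3.9) gives (1.2). Therefore $E_*^+\ge\operatorname{mmse}(4L)\ge(1-\varepsilon)p/3$, which proves 1).

For 2), note that $2I(S)\le2\log2+p\log(1+S)$. Suppose $s_*$ stayed bounded along a sequence $\sigma\to0$. Then (1.2) with $h=\sigma^{-2}$ would give
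$$p\log\sigma^{-2}+O(1)\ge\beta\log\sigma^{-2},$$
which is impossible. So $s_*\to\infty$ and $E_*\to0$. ∎

For $L$ equal blocks and small $p$, subquadratic communication thus raises the recovery threshold from $pN$ to $LpN$ measurements.

## 5. Example

For other priors, cooperation succeeds where both AMP and every single agent fail.

**Example 5.1.** Let $\mu$ have finite support. Suppose the equation $s\operatorname{mmse}(s)=\delta$ has a smallest root $s_0$, and that this root is simple. Let $H$ be the entropy of $X$, and let $H_0<H$ be its conditional entropy given $B_{s_0}$. Then $\int_{s_0}^\infty\operatorname{mmse}=2H_0$. Take
$$\beta=\frac c{\log\sigma^{-2}},$$
and let $\sigma\to0$ after $N\to\infty$.

Suppose $c<2H_0$. Then $\beta\log(1+E/\sigma^2)\to c$. By (3.9) and the criterion following it, the smallest root of $\Gamma(s)=\delta'$ solves (1.2) for small $\sigma$ and all $\delta'$ near $\delta$. So the optimal error tends to $\operatorname{mmse}(s_0)>0$, which is the limiting AMP error.

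Suppose $c>2H_0$. Any finite limit point of $s_*$ would be at least $s_0$. At $h=\beta/\sigma^2$, the left side of (1.2) would then be at most $2H_0+o(1)$, while the right side would tend to $c$. Hence $s_*\to\infty$, and the optimal error tends to zero.

Finally, suppose $c<2H$, and consider $I(u)+\psi_\beta(u)$. At $u=\beta$ it tends to $c/2$. It tends to $I(u_0)+c/2$ if $u\to u_0\in(0,\infty)$, and it is at least $H-o(1)$ if $u\to\infty$. So its minimizers tend to zero. By Lemma 2.2 and concavity in $t$, the optimal error of a single agent tends to $\operatorname{Var}X$.

Thus, for $2H_0<c<2H$, no agent alone improves on the prior mean in this limit, and the error of AMP stays positive. Nevertheless, $O(N)$ bits of communication give an error that tends to zero.

## 6. Conclusions

We have determined the optimal error of subquadratic-communication methods for noisy Gaussian compressed sensing with a bounded i.i.d. prior and a fixed number of blocks, apart from countably many sampling ratios. The answer is the least solution of (1.2). It depends on the partition only through the total size and the largest block, and linear communication suffices to approach it. The noiseless model, non-Gaussian matrices, and the optimal error for a budget of $cN^2$ bits with general $c$ are not treated here.

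## References

1. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, **8** (1994), 221–239.
2. C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Probl.*, **18** (2002), 441–453.
3. C. Batra, R. Chugh, M. Sajid, N. Gupta, R. Kumar, Generalized viscosity approximation method for solving split generalized mixed equilibrium problem with application to compressed sensing, *AIMS Mathematics*, **9** (2024), 1718–1754.
4. A. Kangtunyakarn, S. Suantai, A new mapping for finding common solutions of equilibrium problems and fixed point problems of finite family of nonexpansive mappings, *Nonlinear Anal.*, **71** (2009), 4448–4460.
5. D. L. Donoho, A. Maleki, A. Montanari, Message-passing algorithms for compressed sensing, *Proc. Natl. Acad. Sci. USA*, **106** (2009), 18914–18919.
6. M. Bayati, A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Trans. Inform. Theory*, **57** (2011), 764–785.
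7. M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, *Proc. COLT*, 2020. arXiv:2002.12903.
8. A. Montanari, Y. Wu, Statistically optimal first order algorithms: a proof via orthogonalization, arXiv:2201.05101.
9. G. Reeves, H. D. Pfister, The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact, *IEEE Trans. Inform. Theory*, **65** (2019), 2252–2283.
10. J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, *Proc. Natl. Acad. Sci. USA*, **116** (2019), 5451–5460.
11. A. Manoel, F. Krzakala, E. W. Tramel, L. Zdeborová, Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing, arXiv:1706.00705.
12. V. Sharan, A. Sidford, G. Valiant, Memory-sample tradeoffs for linear regression with small error, *Proc. STOC*, 2019. arXiv:1904.08544.
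13. Y. Dagan, G. Kur, O. Shamir, Space lower bounds for linear prediction in the streaming model, *Proc. COLT*, 2019. arXiv:1902.03498.
14. OpenAI, Memory and precision in noiseless Gaussian regression, preprint, 2026. github.com/openai/math.
15. D. Guo, Y. Wu, S. Shamai, S. Verdú, Estimation in Gaussian noise: properties of the minimum mean-square error, *IEEE Trans. Inform. Theory*, **57** (2011), 2371–2385.
16. J.-C. Mourrat, Hamilton–Jacobi equations for mean-field disordered systems, *Ann. H. Lebesgue*, **4** (2021), 453–484.
17. E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Commun. Math. Phys.*, **325** (2014), 333–366.
18. M. Celentano, Z. Fan, L. Lin, S. Mei, Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models, preprint, 2023.
19. C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, *Proc. COLT*, 2015.
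20. J. W. Silverstein, Z. D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, *J. Multivariate Anal.*, **54** (1995), 175–192.
21. M. Göös, T. Pitassi, T. Watson, Query-to-communication lifting for BPP, *Proc. FOCS*, 2017.
22. R. Berthier, A. Montanari, P.-M. Nguyen, State evolution for approximate message passing with non-separable functions, *Inf. Inference*, **9** (2020), 33–79.
23. Y. Wu, S. Verdú, Optimal phase transitions in compressed sensing, *IEEE Trans. Inform. Theory*, **58** (2012), 6241–6263.
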